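\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}
\title{Optimal control and approximate controllability with vanishing energy for $\psi$-Hilfer fractional systems of order at most one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quadratic terminal cost problem for $\psi$-Hilfer evolution equations is usually studied for orders $\alpha>\frac12$, where the controllability Gramian converges. We treat $0<\alpha\le\frac12$. For any $C_0$ semigroup on a Banach space and any bounded nonzero control operator, we find the value of the problem and the limit of its minimizing sequences, and we show that some targets admit no minimizer. The cause is a nonzero subspace of states that can be approached in fixed time with vanishing energy. Our main result identifies this subspace for uniformly elliptic symmetric Dirichlet diffusions on a bounded open subset of $\R^d$, controlled on an arbitrary measurable set $\omega$. It consists of the functions carried by the set of points $\xi$ at which $\int_\omega|\xi-\zeta|^{4-d-2/\alpha}d\zeta=\infty$. If $d\le11$ or $\alpha>\frac14$, divergence almost everywhere is necessary and sufficient for approximate controllability with bounded, or with vanishing, energy of every such system with a pointwise Lipschitz multivalued nonlinearity, convex or not. For the fractional Laplacian controlled on a nonempty open set that is not dense, these properties hold exactly when $\alpha\le\frac14$. With an absorption term $|y|^{p-1}y$ and zero initial datum, this threshold becomes $\min\{\frac14,\frac1{2p}\}$.
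\end{abstract}
\end{frontmatter}

\section{Introduction}
We study three related problems for systems governed by the $\psi$-Hilfer derivative of order $0<\alpha<1$ and type $0\le\beta\le1$. The first two concern the linear system
\begin{equation}\label{lin}
{}^{H}D^{\alpha,\beta;\psi}_{a+}q(t)=Aq(t)+Bu(t),\quad t\in(a,b],\qquad (I^{1-\gamma;\psi}_{a+}q)(a)=x_0 .
\end{equation}
Here $\gamma=\alpha+\beta(1-\alpha)$, the operator $A$ generates a $C_0$ semigroup $T(t)$ on a real Banach space $X$, and $B$ is a bounded operator from a separable real Hilbert space $Y$ into $X$. The energy of a control is the square of its norm in $\HH=L^2([a,b],Y)$. We write $\Phi u$ for the state $q(b)$ produced by $u$ when $x_0=0$.

\medskip\noindent\textbf{Problem I:} Given $x_b\in X$ and $\lambda>0$, minimize
\begin{equation}\label{cost}
\mathcal J(u)=\norm{q(b)-x_b}_X^2+\lambda\int_a^b\norm{u(t)}_Y^2\,dt .
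\end{equation}

\noindent\textbf{Problem II:} Determine the closed subspace of \emph{free states}
\begin{equation}\label{free}
N_\alpha=\{x\in X:\ \Phi u_n\to x\text{ for some }u_n\in L^\infty([a,b],Y)\text{ with }\norm{u_n}_\HH\to0\}.
\end{equation}

\noindent\textbf{Problem III:} Decide when the inclusion
\begin{equation}\label{inc}
{}^{H}D^{\alpha,\beta;\psi}_{a+}q(t)\in Aq(t)+F(t,q(t))+Bu(t),\qquad (I^{1-\gamma;\psi}_{a+}q)(a)=x_0,
\end{equation}
is approximately controllable with arbitrarily small energy, with a fixed supply of energy, or under some constraint $u(t)\in U(t,q(t))$ of linear growth.

\medskip
Our starting point is the work of Kumbhakar and Pandey \cite{KP}. For $\alpha>\frac12$ they solve Problem I in reflexive spaces by means of the Gramian and the duality mapping. They use the optimal control to prove approximate controllability of \eqref{inc} for uniformly bounded, convex valued $F$. They also show that constraints of linear growth keep the trajectories of \eqref{lin} in a bounded set. In their range of orders $N_\alpha=\{0\}$, and the linear system has none of the properties in Problem III.

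The restriction $\alpha>\frac12$ makes the kernel $s^{\alpha-1}$ square integrable, and it recurs in the linear quadratic theory \cite{Gom,HLY} and in later work on inclusions \cite{KDP}. One can avoid it by putting a weight into the energy, as Mozyrska and Torres do \cite{MT}, but this changes the problem. Approximate controllability of linear fractional diffusion with unrestricted controls is known for all $0<\alpha<1$ \cite{FY,War,AKW}, whereas control to rest is impossible \cite{LZ}; see the survey \cite{CCEM}. We know of no earlier determination of $N_\alpha$ for a partial differential equation.

We show that a different theory begins at $\alpha=\frac12$. Theorem \ref{thm:opt} gives the value of Problem I, the limit of its minimizing sequences and the exact condition for a minimizer, in every Banach space. Theorem \ref{thm:flag} computes $N_\alpha$ when $A$ is bounded or $B$ has finite rank. The main result is Theorem \ref{thm:main}, a criterion of Wiener type for semigroups with kernel bounds. For the Dirichlet Laplacian on a bounded open set $\Omega\subset\R^d$, controlled on a measurable set $\omega$, it gives
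\begin{equation}\label{intro}
N_\alpha=L^2(\omega^*),\qquad \omega^*=\Big\{\xi\in\Omega:\int_\omega\frac{d\zeta}{|\xi-\zeta|^{\,d+2/\alpha-4}}=\infty\Big\}.
\end{equation}
If $d\le11$ or $\alpha>\frac14$, each property in Problem III is equivalent to $|\Omega\setminus\omega^*|=0$, for every pointwise Lipschitz multivalued nonlinearity. The set $\omega^*$ can be all of $\Omega$ while $\omega$ has arbitrarily small measure. Every number in $(0,\frac12]$ occurs as the critical order of some open control set in an interval.

Nonlocal diffusion has a second threshold. For the fractional Laplacian and $\alpha\le\frac14$, any ball of control makes every state free (Theorem \ref{thm:nonlocal}). Strong absorption lowers this threshold, and Theorem \ref{thm:power} gives the exact value for zero initial datum.

The proofs must deal with three obstacles.
\begin{itemize}
\item[(1)] For $\alpha\le\frac12$ and $B\ne0$ the operator $\Phi$ is not closable. We work with the closure of its graph.
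\item[(2)] The fractional solution operator smooths only by a finite order, so a control concentrated on a tiny piece of $\omega$ can leave a large spike in the final state. We remove the spikes with time profiles that have vanishing moments. We then spread the effort over all small scales, with weights taken from the integral in \eqref{intro}.
\item[(3)] Small energy does not make the nonlinear contribution to $q(b)$ small when $\alpha\le\frac14$ (Remark \ref{rem:sharp}). We bound this contribution pointwise by a seminorm of the control, and arrange for that seminorm to vanish as well.
\end{itemize}

Several ideas come from elsewhere. The link between closability and existence of optimal controls is known in parabolic boundary control, through Flandoli's counterexample \cite{Fla} and the theory of Lasiecka and Triggiani \cite{LT}. The term ``vanishing energy'' is taken from Priola and Zabczyk \cite{PZ}, who let the horizon tend to infinity; ours is fixed. Theorem \ref{thm:flag} parallels Seidman's scaling of fast controls along the Kalman flag \cite{Sei}. The main proof borrows the density point argument behind the Marcinkiewicz integral \cite{Ste}, averaging over cones as in \cite{CMS}, and Filippov's iteration \cite{Fil}. Antilocality was used for approximation and control in \cite{GSU,War}.

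Sections 2 and 3 contain the preliminaries and hypotheses. Section 4 treats the optimal control problem, Section 5 approximate controllability, and Section 6 the applications.

\section{Preliminaries}
Let $\psi\in C^1([a,b])$ with $\psi'>0$, and put $\Psi(t,s)=\psi(t)-\psi(s)$. The $\psi$-Hilfer derivative \cite{SO} is
\[
{}^{H}D^{\alpha,\beta;\psi}_{a+}=I^{\gamma-\alpha;\psi}_{a+}\frac1{\psi'}\frac d{dt}I^{1-\gamma;\psi}_{a+},\qquad
I^{r;\psi}_{a+}f(t)=\frac1{\Gamma(r)}\int_a^t\Psi(t,s)^{r-1}f(s)\psi'(s)\,ds,
\]
where the integral of order $0$ is the identity. We write $I^r$ when $a=0$ and $\psi(t)=t$. Constants $c,C$ may change from line to line. Unless indicated, they do not depend on the control or the solution. On a bounded interval,
\begin{equation}\label{neumann}
\sum_{k\ge1}C^kI^{k\alpha}f\le C'I^\alpha f\qquad\text{for }f\ge0 .
\end{equation}

The Wright function $M_\alpha$ is entire. On $[0,\infty)$ it is nonnegative and decays faster than every exponential. The function $\eta_\tau(s)=\alpha\tau s^{-1-\alpha}M_\alpha(\tau s^{-\alpha})$ satisfies
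\begin{equation}\label{eta}
\int_0^\infty e^{-zs}\eta_\tau(s)\,ds=e^{-\tau z^\alpha},\qquad \int_0^\infty\eta_\tau(s)\,d\tau=\frac{s^{\alpha-1}}{\Gamma(\alpha)};
\end{equation}
see \cite[Appendix F]{Mai}. Thus the $\eta_\tau$ form a convolution semigroup of probability densities. As in \cite{GT,KP}, define
\[
K(s)=\int_0^\infty\eta_\tau(s)T(\tau)\,d\tau=s^{\alpha-1}\int_0^\infty\alpha\theta M_\alpha(\theta)T(s^\alpha\theta)\,d\theta,\qquad S=I^{\gamma-\alpha}K .
\]
The function $K$ is norm continuous on $(0,\infty)$, and its values are compact if $T(\tau)$ is compact for $\tau>0$. On bounded intervals $\norm{K(s)}\le Cs^{\alpha-1}$ and $\norm{S(s)}\le Cs^{\gamma-1}$. By dominated convergence,
\begin{equation}\label{limit}
\lim_{s\to0+}s^{1-k\alpha}\,(I^{(k-1)\alpha}K)(s)x=\frac{x}{\Gamma(k\alpha)},\qquad x\in X,\ k\ge1 .
\end{equation}
By \eqref{eta} the Laplace transform of $K$ is $(z^\alpha-A)^{-1}$, and hence
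\begin{equation}\label{ident}
K(s)x=\frac{s^{\alpha-1}}{\Gamma(\alpha)}x+(I^\alpha K)(s)Ax,\qquad x\in D(A).
\end{equation}

\begin{definition}
A control is \emph{bounded} if it lies in $L^\infty([a,b],Y)$. For a bounded control $u$, a \emph{mild solution} of \eqref{inc} is a function $q$ such that $\Psi(t,a)^{1-\gamma}q(t)$ extends continuously to $[a,b]$ and
\[
q(t)=S(\Psi(t,a))x_0+\int_a^tK(\Psi(t,s))[f(s)+Bu(s)]\psi'(s)\,ds,\qquad a<t\le b,
\]
for some $f\in L^1([a,b],X)$ with $f(s)\in F(s,q(s))$ a.e.

The set of final states $q(b)$ of these solutions is denoted by $\mathcal S(u)$. For a bounded control $\bar u$, let $\mathcal R(\bar u)$ be the closed set of all limits of sequences $x_n\in\mathcal S(u_n)$, where the $u_n$ are bounded controls with $u_n\to\bar u$ in $\HH$.
\end{definition}

Let $\BB(\xi,\ell)$ denote an open ball in $\R^d$, and let $*$ denote convolution in $\R^d$. Functions on subsets of $\R^d$ are extended by zero. For a fixed $\mu>0$ put
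\[
g_\ell(\xi)=\ell^{-d}(1+|\xi|/\ell)^{-d-\mu}.
\]
Then
\begin{equation}\label{g}
g_{r\ell}\le\max\{r^{-d},r^\mu\}\,g_\ell,\qquad g_\ell*g_{\ell'}\le Cg_{\max\{\ell,\ell'\}} .
\end{equation}
For the second bound let $\ell\le\ell'$. If $|\xi|\le\ell'$, estimate the convolution by $\norm{g_\ell}_1\norm{g_{\ell'}}_\infty$. Otherwise estimate it by $Cg_\ell(\xi/2)+Cg_{\ell'}(\xi/2)$.

The Hardy--Littlewood maximal operator $\mathcal M$ is bounded on $L^2$, is of weak type $(1,1)$, and dominates convolutions with radially decreasing integrable kernels \cite[Chapters I and III]{Ste}. Consequently, for bounded $\Omega$,
\begin{equation}\label{max}
(g_\ell*|\varphi|)(\zeta)\le C\mathcal M\varphi(\xi)\ \text{ if }|\zeta-\xi|<\ell,\qquad
\int_\Omega\big(\mathcal M(\varphi^2)\big)^{1/2}\le C\norm{\varphi}_{L^2}.
\end{equation}

\begin{theorem}[Antilocality, {\cite[Theorem 1.2]{GSU}}]\label{thm:GSU}
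Let $0<\sigma<1$ and $\varphi\in L^2(\R^d)$. If $\varphi$ and $(-\Delta)^\sigma\varphi$ both vanish on a nonempty open set, then $\varphi=0$.
\end{theorem}

\section{Hypotheses}
Section 4 needs no further assumption. For the abstract inclusion we use the following.
\begin{itemize}
\item[(T)] $X$ is separable and $T(t)$ is compact for $t>0$.
\item[(F)] $F:[a,b]\times X\multimap X$ has nonempty closed values, is measurable in $t$, is $L$-Lipschitz in $x$ for the Hausdorff distance, and satisfies $\norm{F(t,0)}\le L$.
\end{itemize}
Here the norm of a set is the supremum of the norms of its elements. Constraints $U:[a,b]\times X\multimap Y$ are subject to the growth condition of \cite{KP}.
\begin{itemize}
\item[(U)] $\norm{U(t,x)}\le a_U(t)+c_U\Psi(t,a)^{1-\gamma}\norm{x}$, where $a_U\in L^2(a,b)$ and $c_U\ge0$.
\end{itemize}
For diffusion problems, $\Omega\subset\R^d$ is bounded and open, $\omega\subset\Omega$ is measurable, $X=L^2(\Omega)$, $Y=L^2(\omega)$, and $B$ is extension by zero. In this setting we consider three hypotheses.
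\begin{itemize}
\item[(K1)] For some $m,\mu>0$ and $c_0\ge0$, the operator $T(t)$ has an integral kernel with $|p_t(\xi,\zeta)|\le C_0e^{c_0t}g_{t^{1/m}}(\xi-\zeta)$ for all $t>0$.
\item[(K2)] For $\varphi\in C_c^\infty(\Omega)$, $T(t)^*\varphi\to\varphi$ in $L^\infty_{\rm loc}(\Omega)$ as $t\to0$.
\item[(G)] $F(t,x)=\{f\in X:f(\xi)\in G(t,\xi,x(\xi))\text{ a.e.}\}$. The sets $G(t,\xi,y)\subset\R$ are nonempty and closed, measurable in $(t,\xi)$, and $L$-Lipschitz in $y$ for the Hausdorff distance, with $G(t,\xi,0)\subset[-L,L]$.
\end{itemize}
Hypothesis (K1) makes $T(t)$ a Hilbert--Schmidt operator, so it implies (T). Hypothesis (G) implies (F), with another constant, because
\[
\dist(f,F(t,x))^2=\int_\Omega\dist\big(f(\xi),G(t,\xi,x(\xi))\big)^2d\xi .
\]

\begin{remark}\label{rem:ex}
The following operators satisfy (K1) and (K2).
\begin{itemize}
\item[(a)] $A=\operatorname{div}(\mathbf a\nabla)$ with Dirichlet conditions, where the real symmetric matrix $\mathbf a(\xi)$ is measurable, bounded and uniformly elliptic. Here $m=2$ and $\mu$ is arbitrary.
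\item[(b)] $A=-(-\Delta)^\sigma$, $0<\sigma<1$, with zero exterior condition. Here $m=\mu=2\sigma$.
\end{itemize}
Both semigroups come from symmetric Feller processes on $\R^d$, killed on leaving $\Omega$. Their kernels are dominated by the free ones, for which (K1) is classical \cite{Aro,BG}. The probability of leaving $\Omega$ before time $t$ tends to zero locally uniformly in the starting point, which gives (K2).
\end{remark}

\section{Optimal Control}
We call $u\in\HH$ \emph{admissible} if
\[
\Phi u=\int_a^b\psi'(t)K(\Psi(b,t))Bu(t)\,dt
\]
exists as a Bochner integral. Problem I is posed over admissible controls. With $x_*=x_b-S(\Psi(b,a))x_0$, its cost is $\mathcal J(u)=\norm{x_*-\Phi u}^2+\lambda\norm u_\HH^2$. Define
\[
\mathcal D_\alpha=\Big\{\varphi\in X^*:\int_0^1\norm{B^*K(s)^*\varphi}^2ds<\infty\Big\},\qquad
(\Phi^*\varphi)(t)=\psi'(t)B^*K(\Psi(b,t))^*\varphi .
\]
Since $\psi'$ is bounded above and below, $\Phi^*\varphi\in\HH$ if and only if $\varphi\in\mathcal D_\alpha$.

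Let $\mathcal G\subset\HH\times X$ be the closure of the graph of $\Phi$. Replacing $u$ by $u\one_{\{\norm u\le n\}}$ shows that bounded controls and admissible controls give the same closure. In particular $N_\alpha=\{x:(0,x)\in\mathcal G\}$.

\begin{lemma}\label{lem:graph}
The annihilator of $\mathcal G$ is $\{(-\Phi^*\varphi,\varphi):\varphi\in\mathcal D_\alpha\}$, and
\[
N_\alpha=\{x\in X:\langle x,\varphi\rangle=0\text{ for all }\varphi\in\mathcal D_\alpha\}.
\]
Hence $N_\alpha$ does not depend on $\beta$, $\psi$ or $[a,b]$, and $N_\alpha=\{0\}$ for $\alpha>\frac12$.
\end{lemma}
\begin{proof}
A pair $(v,\varphi)\in\HH\times X^*$ annihilates $\mathcal G$ if and only if $\int_a^b\langle u,v+\Phi^*\varphi\rangle\,dt=0$ for every bounded $u$. As $\Phi^*\varphi$ is integrable, this means $v=-\Phi^*\varphi$. The formula for $N_\alpha$ follows from the Hahn--Banach theorem. For $\alpha>\frac12$ we have $\mathcal D_\alpha=X^*$.
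\end{proof}

Define an increasing sequence of subspaces by
\[
V_0=\{0\},\qquad V_{k+1}=BY+A(V_k\cap D(A)).
\]

\begin{theorem}\label{thm:flag}
Let $\alpha\le\frac12$ and $\nu=\lfloor1/(2\alpha)\rfloor$. Then $\overline{V_\nu}\subset N_\alpha$. Equality holds if $A$ is bounded or $B$ has finite rank.
\end{theorem}
\begin{proof}
Let $\varphi\in\mathcal D_\alpha$. We claim that for $1\le k\le\nu$ and $x\in V_k$,
\[
I^{(k-1)\alpha}\langle K(\cdot)x,\varphi\rangle\in L^2(0,1)\qquad\text{and}\qquad\langle x,\varphi\rangle=0 .
\]
The first assertion implies the second by \eqref{limit}, since $s^{k\alpha-1}\notin L^2(0,1)$. For $k=1$ the first assertion follows from the definition of $\mathcal D_\alpha$. Suppose both hold for some $k<\nu$, and let $x'\in V_k\cap D(A)$. By \eqref{ident},
\[
I^{k\alpha}\langle KAx',\varphi\rangle=I^{(k-1)\alpha}\langle Kx',\varphi\rangle\in L^2(0,1).
\]
Since $I^{k\alpha}$ is bounded on $L^2(0,1)$, the claim follows for $k+1$. Lemma \ref{lem:graph} gives $\overline{V_\nu}\subset N_\alpha$.

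For the converse, fix a resolvent $R=(z_0-A)^{-1}$ with $z_0$ real, and put
\[
Z=\sum_{k<\nu}A^kR^\nu BY=\sum_{j=1}^\nu R^jBY .
\]
Iterating \eqref{ident} gives
\[
R^\nu K(s)=\sum_{k<\nu}\frac{s^{(k+1)\alpha-1}}{\Gamma((k+1)\alpha)}A^kR^\nu+(I^{\nu\alpha}K)(s)A^\nu R^\nu .
\]
The last term is $O(s^{(\nu+1)\alpha-1})$, which is square integrable. So $(R^\nu)^*\chi\in\mathcal D_\alpha$ whenever $\chi\in X^*$ annihilates $Z$. It follows that $R^\nu x\in\overline Z$ for every $x\in N_\alpha$.

If $A$ is bounded, $R^\nu$ is an isomorphism carrying $V_\nu$ onto $Z$, so $x\in\overline{V_\nu}$. If $B$ has finite rank, $Z$ is closed and $R^\nu x=\sum_{j=1}^\nu R^jBy_j$ for some $y_j$. Put
\[
x_j=R^{\nu-j}x-\sum_{i>j}R^{i-j}By_i .
\]
Then $x_1=By_1$. For $j<\nu$ we have $x_j\in D(A)$ and $x_{j+1}=By_{j+1}+(z_0-A)x_j$. Hence $x_j\in V_j$ for each $j$, and $x=x_\nu\in V_\nu$.
\end{proof}

For a controllable pair of matrices with controllability index $k$, all states are therefore free exactly when $\alpha\le1/(2k)$.

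Let $J(x)=\{\varphi\in X^*:\langle x,\varphi\rangle=\norm x^2=\norm\varphi^2\}$ be the duality mapping.

\begin{theorem}\label{thm:opt}
Let $0<\alpha<1$ and $\lambda>0$.
\begin{itemize}
\item[(1)] The value of Problem I is
\begin{equation}\label{dual}
\inf\mathcal J=\max_{\varphi\in\mathcal D_\alpha}\Big\{2\langle x_*,\varphi\rangle-\norm\varphi^2-\frac1\lambda\norm{\Phi^*\varphi}_\HH^2\Big\}.
\end{equation}
It is zero if and only if $x_*\in N_\alpha$.
\item[(2)] If $\varphi_\lambda$ is a maximizer in \eqref{dual}, every minimizing sequence converges in $\HH$ to $u_\lambda=\lambda^{-1}\Phi^*\varphi_\lambda$. The value and $u_\lambda$ depend on the target only through the coset $x_b+N_\alpha$.
\item[(3)] The infimum is attained if and only if $u_\lambda$ is admissible and $\varphi_\lambda\in J(x_*-\Phi u_\lambda)$. If $X$ is strictly convex, this happens for at most one target in each coset of $N_\alpha$.
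\item[(4)] If $B\ne0$, the infimum is attained for every target if and only if $\alpha>\frac12$.
\end{itemize}
\end{theorem}
\begin{proof}
Give $\HH\times X$ the norm $(\lambda\norm u^2+\norm x^2)^{1/2}$, whose dual norm is $(\lambda^{-1}\norm v^2+\norm\varphi^2)^{1/2}$. Then $\inf\mathcal J$ is the squared distance from $P=(0,x_*)$ to $\mathcal G$. By the Hahn--Banach theorem it equals the maximum of $2\langle P,P^*\rangle-\norm{P^*}^2$ over $P^*\in\mathcal G^\perp$. Lemma \ref{lem:graph} now gives (1).

For admissible $u$ we have $\langle\Phi u,\varphi_\lambda\rangle=\lambda\langle u,u_\lambda\rangle_\HH$. Therefore, with $x=x_*-\Phi u$,
\[
\mathcal J(u)-\inf\mathcal J=\lambda\norm{u-u_\lambda}_\HH^2+\Big[\norm x^2-2\langle x,\varphi_\lambda\rangle+\norm{\varphi_\lambda}^2\Big].
\]
The bracket is nonnegative, and it vanishes exactly when $\varphi_\lambda\in J(x)$. This proves the convergence in (2) and the criterion in (3).

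The functional in \eqref{dual} is unchanged when an element of $N_\alpha$ is added to $x_b$. So the same $\varphi_\lambda$ and $u_\lambda$ serve the whole coset. In a strictly convex space, $J(x)\cap J(x')\ne\emptyset$ forces $x=x'$. This completes (2) and (3).

If $\alpha>\frac12$, then $\mathcal J$ is continuous on $\HH$, and $u_\lambda$ is a minimizer by (2). If $\alpha\le\frac12$ and $B\ne0$, then $N_\alpha\supset BY\ne\{0\}$ by Theorem \ref{thm:flag}. The necessary condition $\norm{x_*-\Phi u_\lambda}=\norm{\varphi_\lambda}$ then fails outside a bounded part of each coset.
\end{proof}

\begin{remark}
For $\alpha>\frac12$ and the spaces considered in \cite{KP}, the condition in (3) gives the formula $u_\lambda=\Phi^*J(\lambda I+\Phi\Phi^*J)^{-1}x_*$ obtained there. For any $\alpha$, the minimizers among controls that vanish on $[b-\delta,b]$ form a minimizing family as $\delta\to0$. They therefore converge to $u_\lambda$, whether or not Problem I has a solution.
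\end{remark}

\section{Approximate Controllability}
The properties in Problem III are the following.
\begin{itemize}
\item[(C1)] \emph{Vanishing energy.} $\mathcal R(0)=X$.
\item[(C2)] \emph{Constrained controls.} For some $U$ satisfying (U), the final states of the solutions with bounded controls obeying $u(t)\in U(t,q(t))$ a.e.\ are dense in $X$.
\item[(C3)] \emph{Bounded energy.} For some $r<\infty$, the union of the sets $\mathcal S(u)$ with $\norm u_\HH\le r$ is dense in $X$.
\end{itemize}
The change of time $t\mapsto\Psi(t,a)$ preserves all our hypotheses and replaces the norm of $\HH$ by an equivalent one. From now on we may therefore take $a=0$ and $\psi(t)=t$. We write
\[
(\Lambda f)(t)=\int_0^tK(t-s)f(s)\,ds,\qquad\text{so that }\Phi v=(\Lambda Bv)(b).
\]

\begin{lemma}\label{lem:fil}
Assume (T) and (F).
\begin{itemize}
\item[(1)] For each bounded control $u$, the set $\mathcal S(u)$ is nonempty and relatively compact.
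\item[(2)] If $\bar u,v$ are bounded controls and $\bar x\in\mathcal S(\bar u)$, there is $x\in\mathcal S(\bar u+v)$ with
\[
\norm{x-\bar x-\Phi v}\le C\,(I^{2\alpha}\norm v)(b).
\]
\item[(3)] (C1) implies (C2), and (C2) implies (C3).
\end{itemize}
\end{lemma}
\begin{proof}
We begin with (2). Let $\bar q$ be a solution ending at $\bar x$, with selection $\bar f$. Put $q_0=\bar q$, $f_0=\bar f$ and
\begin{equation}\label{iter}
q_{k+1}=\bar q+\Lambda Bv+\Lambda(f_k-\bar f),\qquad k\ge0 .
\end{equation}
For $k\ge1$, choose a measurable selection $f_k$ of $F(t,q_k(t))$ with $\norm{f_k-f_{k-1}}\le2L\norm{q_k-q_{k-1}}$ a.e.; see \cite[Chapter 8]{AF}. Then $\norm{q_{k+1}-q_k}\le C^kI^{k\alpha}\norm{\Lambda Bv}$. So $q_k-\bar q$ and $f_k-\bar f$ converge in $L^\infty([0,b],X)$. Since $F$ is Lipschitz with closed values, the limit $q$ is a solution for the control $\bar u+v$. By \eqref{neumann},
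\[
\norm{q-\bar q-\Lambda Bv}\le CI^\alpha\norm{\Lambda Bv}\le CI^{2\alpha}\norm v .
\]

For (1), start from $q_0=S(\cdot)x_0+\Lambda Bu$ and any measurable selection $f_0$ of $F(t,q_0(t))$. Put $q_{k+1}=q_0+\Lambda f_k$ and choose the $f_k$ as before. The increments are bounded by $C^{k+1}I^{(k+1)\alpha}t^{\gamma-1}$, so the iteration converges to a solution. By (F) and \eqref{neumann}, every solution satisfies
\begin{equation}\label{apriori}
\norm{q(t)}\le Ct^{\gamma-1}+C(I^\alpha\norm u)(t).
\end{equation}
For fixed $u$, all selections are thus bounded by a fixed multiple of $t^{\gamma-1}$. The contribution of $(b-\epsilon,b)$ to $(\Lambda f)(b)$ is uniformly small. On the rest of the interval, $K(b-\cdot)$ is a uniform limit of step functions whose values are compact operators. Hence $\mathcal S(u)$ is relatively compact.

For (3), assume (C1), and take a sequence $(x_k)$ all of whose tails are dense in $X$. Choose bounded controls with $\norm{u_k}_\HH\le2^{-k}$ and $\dist(x_k,\mathcal S(u_k))<1/k$. Then (C2) holds when $U(t,x)$ is the closed ball of radius $a_U(t)=\sum_k\norm{u_k(t)}$ about zero.

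Finally, (U) and \eqref{apriori} give $\norm u\le a_U+C+CI^\alpha\norm u$ for constrained controls. By \eqref{neumann}, these controls form a bounded subset of $\HH$.
\end{proof}

\begin{theorem}\label{thm:abstract}
Assume (T), (F) and $\alpha>\frac14$. Then $\mathcal R(\bar u)=\overline{\mathcal S(\bar u)}+N_\alpha$ for every bounded control $\bar u$. Each of (C1), (C2) and (C3) is equivalent to $N_\alpha=X$.
\end{theorem}
\begin{proof}
Since $s^{2\alpha-1}\in L^2(0,b)$, the error in Lemma \ref{lem:fil}(2) is at most $C\norm v_\HH$. This gives $\overline{\mathcal S(\bar u)}+N_\alpha\subset\mathcal R(\bar u)$.

Conversely, let $x_n\in\mathcal S(u_n)$ with $x_n\to x$ and $u_n\to\bar u$. The same lemma, applied at $u_n$ with increment $\bar u-u_n$, gives $\bar x_n\in\mathcal S(\bar u)$ such that $x_n-\bar x_n-\Phi(u_n-\bar u)\to0$. Along a subsequence $\bar x_n\to\bar x$, and then $x-\bar x\in N_\alpha$.

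In particular, $N_\alpha=X$ implies (C1). If (C3) holds and $x\in X$, choose $u_n$ with $\norm{u_n}_\HH\le r$ and $\dist(nx,\mathcal S(u_n))<1$. Lemma \ref{lem:fil} shows that $nx-\Phi u_n$ is bounded. The controls $u_n/n$ then show that $x\in N_\alpha$.
\end{proof}

\begin{remark}\label{rem:sharp}
The theorem fails for every $\alpha\le\frac14$. Take $X=\R^2$, $Y=\R$, $By=(y,0)$, $A(x_1,x_2)=(0,x_1)$, $F(t,x)=\{-Ax\}$ and zero initial datum. Then $N_\alpha=X$ by Theorem \ref{thm:flag}, but the second component of every solution is zero.
\end{remark}

For diffusion problems we pass this threshold by estimating pointwise in space. For a kernel $H(s)=H(s,\cdot)$ write $(H\star f)(t)=\int_0^tH(s)*f(t-s)\,ds$. With a constant $c_1$ to be fixed, define for $j=1,2$
\begin{equation}\label{H}
\begin{aligned}
H_j(s)&=\int_0^\infty\tau^{j-1}e^{c_1\tau}\eta_\tau(s)\,g_{\tau^{1/m}}\,d\tau\\
&=\alpha s^{j\alpha-1}\int_0^\infty\theta^jM_\alpha(\theta)e^{c_1s^\alpha\theta}g_{(s^\alpha\theta)^{1/m}}\,d\theta .
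\end{aligned}
\end{equation}
Note that $\norm{H_j(s)}_{L^1(\R^d)}\le Cs^{j\alpha-1}$ on $(0,b]$.

\begin{lemma}\label{lem:point}
Assume (K1) and (G). For a suitable $c_1$, every bounded control $v$ satisfies $|\Phi v|\le C(H_1\star|v|)(b)$.

Moreover, let $O\subset\omega$ be measurable, let $\bar u$ be a bounded control, and let $\bar x\in\mathcal S(\bar u)$. There are a bounded control $u$ with $\norm{u-\bar u}_\HH\le C\norm v_\HH$ and a state $x\in\mathcal S(u)$ such that, a.e.\ in $\Omega$,
\begin{equation}\label{point}
|x-\bar x-\Phi v|\le C\big(H_1\star|\one_{\Omega\setminus O}\Lambda Bv|\big)(b)\le C(H_2\star|v|)(b).
\end{equation}
If $O=\emptyset$, then $u=\bar u+v$.
\end{lemma}
\begin{proof}
For $\vartheta\ge0$ put $H[\vartheta](s)=\int_0^\infty\vartheta(\tau)\eta_\tau(s)g_{\tau^{1/m}}\,d\tau$. By (K1), $|\Lambda f|\le C_0H_0\star|f|$, where $H_0=H[e^{c_0\tau}]$. By \eqref{g} and the semigroup property of $\eta_\tau$,
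\[
H[\vartheta_1]\star H[\vartheta_2]\le C_1H\Big[\int_0^\tau\vartheta_1(\tau-\tau')\vartheta_2(\tau')\,d\tau'\Big].
\]
So the $k$-fold power $H_0^{\star k}$ is at most $C_1^{k-1}H[e^{c_0\tau}\tau^{k-1}/(k-1)!]$. With $c_1=c_0+LC_0C_1$ we obtain
\begin{equation}\label{sumH}
H_0\le H_1,\qquad\sum_{k\ge1}(LC_0)^kH_0^{\star k}\le LC_0H_1,\qquad H_1\star H_1\le C_1H_2 .
\end{equation}
This proves the bound on $\Phi v$ and the second inequality in \eqref{point}.

Run the iteration \eqref{iter} with the following selections. On $O$, keep $f_k=\bar f$. Off $O$, let $f_k(t,\xi)$ be the point of $G(t,\xi,q_k(t,\xi))$ nearest to $f_{k-1}(t,\xi)$, taking the smaller one if there are two. These functions are measurable, and
\[
|q_{k+1}-q_k|\le LC_0\,H_0\star|\one_{\Omega\setminus O}(q_k-q_{k-1})|,\qquad q_1-q_0=\Lambda Bv .
\]
As before, $(q_k,f_k)$ converges to a pair $(q,f)$, with $\norm{q-\bar q}\le CI^\alpha\norm v$ and $f\in G(t,\xi,q)$ off $O$. By \eqref{sumH}, $x=q(b)$ satisfies \eqref{point}.

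On $O$, let $\tilde f$ be the point of $G(t,\xi,q)$ nearest to $\bar f$, chosen in the same way. Then $|\tilde f-\bar f|\le L|q-\bar q|$. The function $q$ solves \eqref{inc} with the selection $\one_{\Omega\setminus O}f+\one_O\tilde f$ and the bounded control $u=\bar u+v+\one_O(\bar f-\tilde f)$. Young's inequality gives $\norm{u-\bar u}_\HH\le C\norm v_\HH$.
\end{proof}

We come to the main result. Put
\begin{equation}\label{star}
\kappa=m\Big(\frac1\alpha-2\Big),\qquad
\omega^*=\Big\{\xi\in\Omega:\int_\omega\frac{d\zeta}{|\xi-\zeta|^{d+\kappa}}=\infty\Big\}.
\end{equation}
We regard $L^2(\omega^*)$ as the subspace of functions in $X$ that vanish a.e.\ off $\omega^*$.

\begin{theorem}\label{thm:main}
Assume (K1), (K2) and $\kappa<2\mu$.
\begin{itemize}
\item[(1)] For every measurable $\omega\subset\Omega$, we have $N_\alpha=L^2(\omega^*)$.
\item[(2)] Assume also (G), and that $d<6m$ or $\alpha>\frac14$. Then for every $x_0\in X$ and every bounded control $\bar u$,
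\[
\mathcal R(\bar u)=\overline{\mathcal S(\bar u)}+L^2(\omega^*).
\]
Each of (C1), (C2) and (C3) holds if and only if $|\Omega\setminus\omega^*|=0$.
\end{itemize}
\end{theorem}
\begin{proof}
If $\alpha>\frac12$, then $\kappa<0$ and $\omega^*=\emptyset$, and the assertions follow from Lemma \ref{lem:graph} and Theorem \ref{thm:abstract}. So let $\kappa\ge0$. By Fubini's theorem, $\omega^*$ is the set of $\xi\in\Omega$ at which
\begin{equation}\label{W}
\mathcal W(\xi)=\int_0^1\frac{|\omega\cap\BB(\xi,\ell)|}{\ell^{d+\kappa}}\,\frac{d\ell}\ell
\end{equation}
is infinite.

\medskip\noindent\textbf{STEP-I:} \emph{An exhaustion of $\Omega\setminus\omega^*$.} For $n\ge2$ let $\Omega_n=\{\xi\in\Omega:\mathcal W(\xi)\le n\}$ and
\[
E_n=\big\{\xi\in\Omega_n:\ |\Omega_n\cap\BB(\xi,\ell)|\ge\tfrac12|\BB(\xi,\ell)|\text{ for all }\ell\le1/n\big\}.
\]
These sets increase. By Lebesgue's density theorem, their union is $\Omega\setminus\omega^*$ up to a null set.

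Fix a nonempty $E=E_n$ and put $\delta(\zeta)=\dist(\zeta,E)$. If $\delta(\zeta)<\ell\le1/n$, then $|\Omega_n\cap\BB(\zeta,2\ell)|\ge c\ell^d$. Integrating over such $\zeta\in\omega$ gives
\[
|\{\zeta\in\omega:\delta(\zeta)<\ell\}|\le C\ell^{-d}\int_{\Omega_n}|\omega\cap\BB(\xi,2\ell)|\,d\xi .
\]
Since $\mathcal W\le n$ on $\Omega_n$, it follows that
\begin{equation}\label{marc}
\int_0^1|\{\zeta\in\omega:\delta(\zeta)<\ell\}|\,\frac{d\ell}{\ell^{1+\kappa}}<\infty .
\end{equation}

\noindent\textbf{STEP-II:} \emph{Free states vanish off $\omega^*$.} We have $(g_r*\one_E)(\zeta)\le C\min\{1,r/\delta(\zeta)\}^\mu$ for all $r>0$. So \eqref{H} gives, for $j=1,2$ and $s\le b$,
\[
(H_j(s)*\one_E)(\zeta)\le Cs^{\alpha-1}\min\{1,s^{\alpha/m}/\delta(\zeta)\}^\mu .
\]
Substitute $\ell=s^{\alpha/m}$, so that $s^{2\alpha-1}=\ell^{-\kappa}$. Using $\kappa<2\mu$, we obtain
\[
\begin{aligned}
\int_0^b(H_j(s)*\one_E)(\zeta)^2\,ds&\le C\int_0^{b^{\alpha/m}}\min\Big\{1,\frac\ell{\delta(\zeta)}\Big\}^{2\mu}\frac{d\ell}{\ell^{1+\kappa}}\\
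&\le C+C\int_0^1\one_{\{\delta(\zeta)<\ell\}}\frac{d\ell}{\ell^{1+\kappa}} .
\end{aligned}
\]
By \eqref{marc}, this is integrable over $\omega$. Fubini's theorem and the Cauchy--Schwarz inequality yield
\begin{equation}\label{trace}
\int_E(H_j\star|v|)(b)\,d\xi\le C_E\norm v_\HH,\qquad j=1,2 .
\end{equation}
By Lemma \ref{lem:point} with $G=\{0\}$, we get $\norm{\Phi v}_{L^1(E)}\le C_E\norm v_\HH$. Thus every free state vanishes on every $E_n$, and $N_\alpha\subset L^2(\omega^*)$.

\medskip\noindent\textbf{STEP-III:} \emph{A smoothing pulse.} Fix an integer $k\ge d/m$. Distinct powers are linearly independent on $(1,2)$, so there is $w\in C_c^\infty(1,2)$ with
\[
\int w(s)s^{\alpha-1}ds=\Gamma(\alpha),\qquad\int w(s)s^{-1-j\alpha}ds=0\quad(1\le j\le k).
\]
For small $\ell$ put $h=\ell^{m/\alpha}$ and $w_\ell(s)=h^{-\alpha}w(s/h)$. Then $\norm{w_\ell}_{L^2}^2=C\ell^\kappa$. Since $\eta_{h^\alpha\theta}(hs)=h^{-1}\eta_\theta(s)$,
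\[
Q_\ell:=\int_0^bw_\ell(s)K(s)\,ds=\int_0^\infty W(\theta)T(\ell^m\theta)\,d\theta,\qquad W(\theta)=\int_1^2w(s)\eta_\theta(s)\,ds .
\]
The function $W$ decays faster than every exponential, and $\int W=1$ by \eqref{eta}. The coefficient of $\theta^j$ in the power series of $\eta_\theta(s)$ is a constant multiple of $s^{-1-j\alpha}$, and there is no constant term. Hence $W(\theta)=O(\theta^{k+1})$ at zero.

By (K1) and \eqref{g}, the kernel of $Q_\ell$ is therefore bounded in modulus by $Cg_\ell(\xi-\zeta)$. So \eqref{max} gives
\begin{equation}\label{Qmax}
|Q_\ell^*\varphi(\zeta)|\le C\mathcal M\varphi(\xi)\qquad\text{for a.e. }\zeta\in\Omega\cap\BB(\xi,\ell).
\end{equation}
For $\varphi\in C_c^\infty(\Omega)$, the functions $Q_\ell^*\varphi$ are uniformly bounded. By (K2) and dominated convergence in $\theta$,
\begin{equation}\label{Qconv}
Q_\ell^*\varphi\to\varphi\quad\text{in }L^\infty_{\rm loc}(\Omega)\text{ as }\ell\to0 .
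\end{equation}

\noindent\textbf{STEP-IV:} \emph{States carried by $\omega^*$ are free.} Let $\chi\in L^\infty(\omega^*)$. For each large $n$, choose $\epsilon_n\in(0,1/n)$ so small that
\[
\mathcal W_n(\xi)=\int_{\epsilon_n}^{1/n}\frac{|\omega\cap\BB(\xi,\ell)|}{\ell^{d+\kappa}}\frac{d\ell}\ell,\qquad Z_n=\{\xi\in\omega^*:\mathcal W_n(\xi)\ge n\}
\]
satisfy $|\omega^*\setminus Z_n|<1/n$. For $\xi\in Z_n$, the formula
\[
d\pi_{n,\xi}(\ell,\zeta)=\frac{\one_{\omega\cap\BB(\xi,\ell)}(\zeta)}{\mathcal W_n(\xi)\,\ell^{d+\kappa}}\,d\zeta\,\frac{d\ell}\ell,\qquad\epsilon_n<\ell<\frac1n,
\]
defines a probability measure. Define the bounded control
\[
v_n(b-s,\zeta)=\int_{\epsilon_n}^{1/n}w_\ell(s)e_n(\ell,\zeta)\frac{d\ell}\ell,\qquad
e_n(\ell,\zeta)=\frac{\one_\omega(\zeta)}{\ell^{d+\kappa}}\int_{Z_n\cap\BB(\zeta,\ell)}\frac{\chi(\xi)}{\mathcal W_n(\xi)}\,d\xi .
\]
For each $s$, the set of $\ell$ with $w_\ell(s)\ne0$ has $d\ell/\ell$-measure at most $\frac\alpha m\log2$. Applying the Cauchy--Schwarz inequality first in $\ell$ and then in $\xi$, we find
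\begin{equation}\label{energy}
\norm{v_n}_\HH^2\le C\int_{\epsilon_n}^{1/n}\ell^\kappa\norm{e_n(\ell,\cdot)}_{L^2}^2\frac{d\ell}\ell\le C\int_{Z_n}\frac{\chi^2}{\mathcal W_n}\,d\xi\le\frac Cn\norm\chi_{L^2}^2 .
\end{equation}
For $\varphi\in X$, Fubini's theorem gives
\[
\langle\Phi v_n,\varphi\rangle=\int_{Z_n}\chi(\xi)\Big(\int Q_\ell^*\varphi(\zeta)\,d\pi_{n,\xi}(\ell,\zeta)\Big)d\xi .
\]
By \eqref{Qmax} this is bounded in modulus by $C\norm\chi_{L^2}\norm\varphi_{L^2}$, so the sequence $\Phi v_n$ is bounded in $X$. For $\varphi\in C_c^\infty(\Omega)$ it tends to $\langle\chi,\varphi\rangle$ by \eqref{Qconv}, because $\pi_{n,\xi}$ is carried by $\{|\zeta-\xi|<\ell<1/n\}$. Hence $\Phi v_n\rightharpoonup\chi$.

By Mazur's theorem there are finite convex combinations $\tilde v_n$ of $\{v_j:j\ge n\}$ with $\Phi\tilde v_n\to\chi$ in norm. By \eqref{energy}, $\norm{\tilde v_n}_\HH\to0$. So $\chi\in N_\alpha$. As $N_\alpha$ is closed, (1) is proved.

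Part (2) for $\alpha>\frac14$ now follows from Theorem \ref{thm:abstract}. In the remaining steps we assume $d<6m$.

\medskip\noindent\textbf{STEP-V:} \emph{The nonlinear effect of these controls vanishes.} Consider the seminorm
\[
\rho(v)=\norm{(H_2\star|v|)(b)}_{L^2(\Omega)} .
\]
Let $\varphi\ge0$ with $\norm\varphi_X=1$, and let $|\zeta-\xi|<s^{\alpha/m}$. By the Cauchy--Schwarz inequality, \eqref{g} and \eqref{max},
\[
(g_{(s^\alpha\theta)^{1/m}}*\varphi)(\zeta)\le C\max\{\theta^{-d/(2m)},\theta^{\mu/(2m)}\}\big(\mathcal M(\varphi^2)(\xi)\big)^{1/2}.
\]
Since $d<6m$, the function $\theta^{2-d/(2m)}$ is integrable at zero. Hence \eqref{H} gives
\[
(H_2(s)*\varphi)(\zeta)\le Cs^{2\alpha-1}\big(\mathcal M(\varphi^2)(\xi)\big)^{1/2}.
\]
On the support of $w_\ell$ we have $s^{\alpha/m}>\ell$, and $\int|w_\ell(s)|s^{2\alpha-1}ds=C\ell^m$. Therefore
\[
\begin{aligned}
\langle(H_2\star|v_n|)(b),\varphi\rangle&\le\int_{Z_n}|\chi(\xi)|\iint|w_\ell(s)|\,(H_2(s)*\varphi)(\zeta)\,ds\,d\pi_{n,\xi}\,d\xi\\
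&\le Cn^{-m}\norm\chi_\infty\int_\Omega\big(\mathcal M(\varphi^2)\big)^{1/2}\le Cn^{-m}\norm\chi_\infty .
\end{aligned}
\]
Thus $\rho(v_n)\to0$, and by convexity $\rho(\tilde v_n)\to0$.

\medskip\noindent\textbf{STEP-VI:} \emph{Proof of (2).} Let $\bar x\in\mathcal S(\bar u)$. Lemma \ref{lem:point} with $O=\emptyset$ gives states in $\mathcal S(\bar u+\tilde v_n)$ within $C\rho(\tilde v_n)$ of $\bar x+\Phi\tilde v_n$. So $\bar x+\chi\in\mathcal R(\bar u)$. Taking limits, we obtain $\overline{\mathcal S(\bar u)}+L^2(\omega^*)\subset\mathcal R(\bar u)$.

Conversely, Lemma \ref{lem:point} and \eqref{trace} show that for each $x\in\mathcal S(u)$ there is $\bar x\in\mathcal S(\bar u)$ such that
\begin{equation}\label{compare}
\norm{x-\bar x}_{L^1(E)}\le C_E\norm{u-\bar u}_\HH\qquad\text{for every set $E$ of STEP-I}.
\end{equation}
Apply this to states $x_j\in\mathcal S(u_j)$ with $x_j\to x$ and $u_j\to\bar u$. A subsequence of the corresponding states $\bar x_j$ converges to some $\bar x\in\overline{\mathcal S(\bar u)}$, and $x=\bar x$ a.e.\ off $\omega^*$. This proves the formula for $\mathcal R(\bar u)$.

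If $|\Omega\setminus\omega^*|=0$, the formula gives (C1), hence also (C2) and (C3). Otherwise some $E$ has positive measure. By \eqref{compare} with $\bar u=0$, the states reached with $\norm u_\HH\le r$ are bounded in $L^1(E)$, so (C3) fails.
\end{proof}

\begin{corollary}\label{cor:opt}
Under the assumptions of Theorem \ref{thm:main}(2), minimize \eqref{cost} over bounded controls and mild solutions of \eqref{inc}. The infimum is unchanged when the terminal norm is replaced by that of $L^2(\Omega\setminus\omega^*)$. Any optimal pair satisfies $q(b)=x_b$ a.e.\ on $\omega^*$.
\end{corollary}
\begin{proof}
If $\bar x\in\mathcal S(\bar u)$, then $\bar x+\one_{\omega^*}(x_b-\bar x)\in\mathcal R(\bar u)$. So the infimum is at most $\norm{\bar x-x_b}^2_{L^2(\Omega\setminus\omega^*)}+\lambda\norm{\bar u}_\HH^2$. Both assertions follow.
\end{proof}

For the fractional Laplacian, the condition $\kappa<2\mu$ means $\alpha>\frac14$. The next theorem shows that the conclusion of Theorem \ref{thm:main} fails as soon as this condition does.

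\begin{theorem}\label{thm:nonlocal}
Let $A=-(-\Delta)^\sigma$ be as in Remark \ref{rem:ex}(b), let $\omega$ contain a ball $O$, and let $\alpha\le\frac14$. Then $N_\alpha=X$. If (G) holds, then $\mathcal R(\bar u)=X$ for every $x_0\in X$ and every bounded control $\bar u$.
\end{theorem}
\begin{proof}
Consider the functions $\varphi_0+A\varphi_1$ with $\varphi_0,\varphi_1\in C_c^\infty(O)$. If $\varphi\in X$ is orthogonal to all of them, then $\varphi$ and $(-\Delta)^\sigma\varphi$ vanish on $O$, so $\varphi=0$ by Theorem \ref{thm:GSU}. These functions are therefore dense. They lie in $V_2$, so $N_\alpha=X$ by Theorem \ref{thm:flag}.

For the inclusion, fix $\varphi_0,\varphi_1$ and choose $w^0,w^1\in C_c^\infty(1,2)$ with
\[
\int w^k(s)s^{(j+1)\alpha-1}ds=\Gamma((j+1)\alpha)\,\delta_{jk},\qquad j,k\in\{0,1\}.
\]
For small $h$ put
\[
v_h=\phi_h^0\varphi_0+\phi_h^1\varphi_1,\qquad\phi^k_h(b-s)=h^{-(k+1)\alpha}w^k(s/h).
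\]
By \eqref{ident},
\begin{equation}\label{split}
\Lambda Bv_h=(I^\alpha\phi_h^1)\varphi_1+\Lambda(\phi_h^0\varphi_0)+I^\alpha\Lambda(\phi_h^1A\varphi_1).
\end{equation}
The first term is supported in $O$ and vanishes at time $b$. Hence \eqref{limit} gives $\Phi v_h\to\varphi_0+A\varphi_1$. The seminorm $\rho_O(v)=(I^\alpha\|\one_{\Omega\setminus O}\Lambda Bv\|)(b)$ satisfies
\[
\rho_O(v_h)\le C(I^{2\alpha}|\phi_h^0|)(b)+C(I^{3\alpha}|\phi_h^1|)(b)\le Ch^\alpha .
\]
Also $\norm{v_h}_\HH\le Ch^{1/2-2\alpha}\le C$. The terms of the average
\begin{equation}\label{avg}
\tilde v_n=\frac1n\sum_{j=n+1}^{2n}v_{2^{-j}}
\end{equation}
have disjoint supports in time, so $\norm{\tilde v_n}_\HH\le Cn^{-1/2}$. Moreover $\Phi\tilde v_n\to\varphi_0+A\varphi_1$ and $\rho_O(\tilde v_n)\to0$.

The norm of the middle term of \eqref{point} is at most $C\rho_O(v)$. So Lemma \ref{lem:point} gives $\bar x+\varphi_0+A\varphi_1\in\mathcal R(\bar u)$ for $\bar x\in\mathcal S(\bar u)$. The closed set $\mathcal R(\bar u)$ is thus dense, and equals $X$.
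\end{proof}

\section{Approximate Controllability Application}
Let $\mathbf a$ be as in Remark \ref{rem:ex}(a), let $G$ satisfy (G), and consider
\begin{equation}\label{app}
\begin{cases}
{}^HD^{\alpha,\beta;\psi}_{a+}y\in\operatorname{div}(\mathbf a\nabla y)+G(t,\xi,y)+\one_\omega u&\text{in }(a,b]\times\Omega,\\
y=0&\text{on }(a,b]\times\partial\Omega,\\
(I^{1-\gamma;\psi}_{a+}y)(a)=x_0 .
\end{cases}
\end{equation}
Here $\kappa=2/\alpha-4$, and $\mu$ may be taken larger than $\kappa/2$. So \eqref{intro} holds for all $\alpha\in(0,1)$ and all $d$. If $d\le11$ or $\alpha>\frac14$, then \eqref{app} has any of the properties (C1)--(C3) if and only if
\[
\int_\omega|\xi-\zeta|^{4-d-2/\alpha}\,d\zeta=\infty\qquad\text{for a.e. }\xi\in\Omega .
\]
For $\alpha\le\frac12$ we have $\omega\subset\omega^*\subset\overline\omega$ up to null sets, the first inclusion by Lebesgue's density theorem. If $|\partial\omega|=0$, the free states are therefore exactly $L^2(\omega)$, and the value of Problem I does not depend on the target inside the control region. Other sets behave quite differently.

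\begin{proposition}
Let $\kappa=2/\alpha-4$.
\begin{itemize}
\item[(1)] There are open sets $\omega\subset\Omega$ of arbitrarily small measure such that $\omega^*=\Omega$ for every $\alpha\le\frac12$.
\item[(2)] Let $\Omega=(0,\pi)$ and $0<\alpha_0<\frac12$. There are open sets $\omega$ of arbitrarily small measure such that $\omega^*=\Omega$ for $\alpha\le\alpha_0$, and $\omega^*=\omega$ up to a null set for $\alpha_0<\alpha\le\frac12$.
\end{itemize}
\end{proposition}
\begin{proof}
(1) For small $\epsilon>0$, let $\epsilon_k=2^{-k}\epsilon$ and $r_k=\exp(-k\epsilon_k^{-d})$. Put
\[
\omega=\Omega\cap\bigcup_{k\ge1}\bigcup_{j\in\mathbb Z^d}\BB(r_kj,\epsilon_kr_k).
\]
Then $|\omega|\le C\epsilon^d$. If $\xi\in\Omega$ and $Cr_k\le\ell\le\dist(\xi,\partial\Omega)$, we have $|\omega\cap\BB(\xi,\ell)|\ge c\epsilon_k^d\ell^d$. For $\kappa\ge0$, this gives $\mathcal W(\xi)\ge ck-C_\xi$ for every large $k$.

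(2) Let $\theta=2/\alpha_0-3>1$. For $n\ge n_0$, let $\omega_n\subset\Omega$ be the union of the intervals of radius $2^{-\theta n}$ centred at the points $j\pi2^{-n}$, $0<j<2^n$. Put $\omega=\bigcup_{n\ge n_0}\omega_n$. Its measure tends to zero as $n_0\to\infty$.

For each $\xi\in\Omega$ and all small $\ell$, we have $|\omega\cap\BB(\xi,\ell)|\ge c\ell^\theta$. So $\mathcal W(\xi)=\infty$ if $\theta\le1+\kappa$, that is, if $\alpha\le\alpha_0$.

Now let $\theta>1+\kappa\ge1$. Almost every $\xi\notin\omega$ has positive distance from each $\omega_n$. By the Borel--Cantelli lemma, almost every $\xi$ also satisfies $\dist(\xi,\pi2^{-n}\mathbb Z)\ge n^{-2}2^{-n}$ for large $n$. For such $\xi$ and large $n$,
\[
\int_{\omega_n}|\xi-\zeta|^{-1-\kappa}d\zeta\le Cn\,2^{-\theta n}(n^22^n)^{1+\kappa}.
\]
These bounds are summable, so $\xi\notin\omega^*$.
\end{proof}

We turn to nonlocal diffusion. From now on $A=-(-\Delta)^\sigma$ is as in Remark \ref{rem:ex}(b), and $\omega$ is a nonempty open set that is not dense in $\Omega$. Since $\omega^*\subset\overline\omega$, Theorems \ref{thm:main} and \ref{thm:nonlocal} give the following.

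\begin{corollary}
In this setting, under (G), each of (C1), (C2) and (C3) holds if and only if $\alpha\le\frac14$.
\end{corollary}

This threshold does not depend on $\sigma$, $d$, $\omega$ or $G$. A superlinear term can change it. For $p\ge1$, consider
\begin{equation}\label{power}
{}^HD^{\alpha,\beta;\psi}_{a+}y+(-\Delta)^\sigma y+|y|^{p-1}y=\one_\omega u,\qquad(I^{1-\gamma;\psi}_{a+}y)(a)=0,
\end{equation}
with zero exterior condition and controls $u\in L^\infty((a,b)\times\omega)$.

\begin{theorem}\label{thm:power}
Let $\omega$ be open, nonempty and not dense in $\Omega$. For every such control, \eqref{power} has a unique bounded mild solution. The equation is approximately controllable in $L^2(\Omega)$ with vanishing energy if
\[
\alpha\le\min\Big\{\frac14,\frac1{2p}\Big\}.
\]
For all larger $\alpha<1$, it is not approximately controllable with bounded energy.
\end{theorem}
\begin{proof}
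We again take $a=0$ and $\psi(t)=t$, and write $Q=(0,b)\times\Omega$ and $f(y)=|y|^{p-1}y$. The semigroup $T(t)$ is positive, self-adjoint, and contractive on every $L^r(\Omega)$.

\medskip\noindent\textbf{STEP-I:} \emph{Existence and comparison.} Let $\Lambda_c$ be the positive operator obtained from $\Lambda$ on replacing $A$ by $A-c$. By the resolvent identity, $y=\Lambda(g-Vy)$ is equivalent to $y=\Lambda_c(g+(c-V)y)$. For $0\le V\le c$, its solution is given by a Neumann series of positive operators. So $g\ge0$ implies $0\le y\le\Lambda g$, and in general $|y|\le\Lambda|g|$.

Truncate $f$ to a nondecreasing odd Lipschitz function, without changing it for $|y|\le\norm{\Lambda|Bu|}_\infty$. By the last bound, the solution of the truncated equation solves \eqref{power}. Bounded solutions are unique because $f$ is locally Lipschitz.

Let $\bar y$ be the solution for the control $|u|$. The functions $\bar y\pm y$ solve linear equations of the above kind with nonnegative sources. Hence $|y|\le\bar y$.

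\medskip\noindent\textbf{STEP-II:} \emph{Necessity.} The operators
\[
(\mathcal T(\tau)g)(t)=\int_0^t\eta_\tau(s)T(\tau)g(t-s)\,ds
\]
form a $C_0$ semigroup on $L^2(Q)$ and are contractions on $L^{p+1}(Q)$. Moreover $\Lambda g=\int_0^\infty\mathcal T(\tau)g\,d\tau$. Hence $\tau^{-1}(\bar y-\mathcal T(\tau)\bar y)\to|Bu|-\bar y^p$ in $L^2(Q)$ as $\tau\to0$. H\"older's inequality gives $\langle\bar y-\mathcal T(\tau)\bar y,\bar y^p\rangle\ge0$, and therefore
\begin{equation}\label{L2p}
\norm{\bar y}_{L^{2p}(Q)}^p\le\norm u_\HH .
\end{equation}
Fix a nonzero $\varphi\ge0$ in $C_c^\infty(\Omega\setminus\overline\omega)$. By \eqref{ident} and self-adjointness,
\[
\langle|y(b)|,\varphi\rangle\le\langle\bar y(b),\varphi\rangle=I^\alpha\big[\langle\bar y,A\varphi\rangle-\langle\bar y^p,\varphi\rangle\big](b)\le C(I^\alpha\norm{\bar y}_X)(b).
\]
If $\alpha>\frac1{2p}$, the right side is at most $C\norm u_\HH^{1/p}$, by \eqref{L2p} and H\"older's inequality. If $\alpha>\frac14$, it is at most $C(I^{2\alpha}\norm u)(b)\le C\norm u_\HH$, because $\bar y\le\Lambda|Bu|$. In either case, the states reached with bounded energy are not dense.

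\medskip\noindent\textbf{STEP-III:} \emph{Sufficiency.} Let $\alpha\le\min\{\frac14,\frac1{2p}\}$. Fix a ball $O\subset\omega$, take the controls $\tilde v_n$ of \eqref{avg}, and put $z_n=\Lambda B\tilde v_n$. The function $A\varphi_1$ is bounded. So \eqref{split} shows that $\Lambda Bv_h$ is bounded by $C$ off $O$ and by $Ch^{-\alpha}$ on $O$. It vanishes before time $b-2h$. Consequently $z_n$ vanishes before time $b-2^{-n}$, is bounded off $O$ uniformly in $n$, and satisfies
\[
\norm{z_n(b-s)}_{L^\infty(\Omega)}\le\frac Cn\max\{s,4^{-n}\}^{-\alpha}.
\]
As $2p\alpha\le1$, we get $\norm{z_n}_{L^{2p}(Q)}^{2p}\le Cn^{1-2p}\to0$.

For large $n$, the map $e\mapsto-\Lambda(\one_{\Omega\setminus O}f(z_n+e))$ is a contraction on the unit ball of $L^\infty((b-2^{-n},b)\times\Omega)$. Its fixed point $e_n$, extended by zero, satisfies $|e_n|\le C2^{-n\alpha}$ at all times. The function $y_n=z_n+e_n$ solves \eqref{power} with the control
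\[
u_n=\tilde v_n+\one_Of(y_n).
\]
The estimates above give $\norm{u_n}_\HH\to0$ and $y_n(b)\to\varphi_0+A\varphi_1$. Such limits are dense in $L^2(\Omega)$, as shown in the proof of Theorem \ref{thm:nonlocal}.
\end{proof}

\begin{remark}
Two cases are not settled here. We do not know whether the restriction $d<6m$ in Theorem \ref{thm:main}(2) is needed when $\alpha\le\frac14$. For the fractional Laplacian with $\alpha\le\frac14$, we have not determined $N_\alpha$ for general control sets with empty interior.
\end{remark}

\end{document}
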